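\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,shuffle,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\1}{\mathbbm 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bP}{\overline{\mathcal P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
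\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Minimax quickest detection with signatures]{Minimax Quickest Detection with Rough Path Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study quickest detection, and optimal stopping in general, when the law of the observed rough path is only known to lie in a class. For a single law, Wang and Chakraborty showed that hitting times of linear signature functionals approach the optimal risk. We prove the minimax form of their theorem: with a uniformly distributed threshold, these rules approach the best worst-case risk of all randomized stopping times. No least favorable model, dominating measure or convexity is needed. The result covers all weakly compact classes and, in the detection problem, two non-compact families: Wasserstein balls for the $p$-variation distance and total variation budgets. The threshold can be taken deterministic when the pre-change law is known and diffuse, or is that of a scalar fractional Brownian motion with uncertain parameters. Examples show that a least favorable pair can fail to exist for two Brownian drifts, and that deterministic thresholds can be strictly suboptimal even when one exists.
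\end{abstract}
\maketitle

\section{Introduction}

\subsection{Quickest detection with signatures}
In quickest detection, the law of a signal changes at a hidden time $\theta$, and an observer chooses an alarm time $\tau$. The Bayesian problem is to minimize $\E[Y_\tau]$ for a loss such as
\begin{equation}\label{eq:losses}
Y^1_t=\1_{\{t<\theta\}}+c(t-\theta)^+
\qquad\text{or}\qquad
Y^2_t=a(t-\theta)^-+b(t-\theta)^+,
\end{equation}
with $a,b,c>0$. For a Brownian signal and an exponential prior, the posterior probability of a change is a sufficient statistic \cite{PS}. Signals with memory generally have no such statistic, and one may use the signature $\widehat\X^{<\infty}$ of the time-augmented observation instead. On a horizon $T$, this gives the rules
\begin{equation}\label{eq:taul}
\tau_l=\inf\bigl\{t\in[0,T]:|\langle l,\widehat\X^{<\infty}_{0,t}\rangle|\ge1\bigr\}\wedge T.
\end{equation}
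Bayer, Hager, Riedel and Schoenmakers \cite{BHRS} proved that
\begin{equation}\label{eq:single}
\inf_l\E[Y_{\tau_l}]=\inf_\tau\E[Y_\tau]
\end{equation}
for continuous adapted $Y$; see \cite{BPS} for primal and dual methods. The main theorem of Wang and Chakraborty \cite[Proposition 3.5]{WC} extends \eqref{eq:single} to right continuous losses that depend on hidden variables, and so covers \eqref{eq:losses}.

\subsection{Challenges of model uncertainty}
The coefficient $l$ in \eqref{eq:single} is chosen for one known law. If the law ranges over a class $\cP$, a single coefficient must serve all its members, and the benchmark is $\inf_\tau\sup_{P\in\cP}\E^P[Y_\tau]$. This problem is posed in \cite[Section 5]{WC} for Wasserstein balls, uncertain drifts and total variation budgets. There the benchmark is assumed to equal the Bayes risk of one least favorable model $P^*$, and \eqref{eq:single} is applied to $P^*$. That argument controls the risk of $\tau_l$ under $P^*$ only. The case without a least favorable model is left open \cite[Remark 5.2]{WC}.

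There are three obstacles to a worst-case statement. First, the proof of \eqref{eq:single} approximates a stopping time outside a set of small probability, and another member of $\cP$ may live on that set. Second, Wasserstein balls and total variation budgets are not compact, because the adversary can insert arbitrarily steep ramps. Third, minimax rules may need randomization.

\subsection{Robust stopping and detection}
For independent observations, robust detection has been solved under joint stochastic boundedness \cite{UVM}, and asymptotically for Wasserstein sets \cite{XLV}. Robust optimal stopping has been studied for non-dominated classes that are stable under pasting \cite{BY,NZ}, and for dominated classes by randomization and a minimax theorem \cite{BK}. Classes with an unknown constant parameter are generally not stable under pasting, and an unknown volatility or Hurst index rules out domination. We know of no earlier minimax optimality theorem for signature stopping rules.

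Several ideas below are borrowed. Random thresholds and the integrated shuffle square come from \cite{BHRS}. Least favorable mixtures, and the simulation of one experiment from another, come from statistical decision theory \cite{Wald,LeCam}. The use of observation noise in place of randomization goes back to \cite{DWW,AKRRW}. Weak topologies on rough path balls are used for signature approximation in \cite{CST}. Ours is in the spirit of Meyer and Zheng \cite{MZ}.

\subsection{Contribution}
We extend \eqref{eq:single} from one law to a class of laws. Throughout, $U$ is uniform on $(0,1)$ and independent of the model, so $\tau_{l/U}$ is the rule \eqref{eq:taul} with threshold $U$.
\begin{enumerate}[wide,labelindent=0pt,label=(\roman*)]
\item \emph{Minimax optimality.} For a uniformly integrable loss and any weakly compact class, or more generally a tight and \emph{causally closed} one, we prove
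\[
\inf_l\sup_{P\in\cP}\E^P[Y_{\tau_{l/U}}]
=\inf_{\tau\text{ randomized}}\ \sup_{P\in\cP}\E^P[Y_\tau]
\]
(Theorem~\ref{thm:main}). For a class with one element, this is \cite[Proposition 3.5]{WC}. It also yields a non-Bayesian result with an exact false alarm constraint (Corollary~\ref{cor:nonbayes}).

\item \emph{Adversarial classes.} For a prior with a density, Wasserstein balls and total variation budgets give causally closed classes (Theorem~\ref{thm:adv}). Their limit models have jumps, which we convert back into admissible paths without knowledge of the change-point.

\item \emph{Deterministic thresholds.} If in addition the pre-change class carries noise in a uniform sense, then
\[
\inf_l\sup_{P\in\cP}\E^P[Y_{\tau_l}]=\inf_\tau\sup_{P\in\cP}\E^P[Y_\tau]
\]
for the original rules \eqref{eq:taul} (Theorem~\ref{thm:pure}). This covers any known diffuse pre-change law. It also covers scalar fractional Brownian motion with uncertain drift, volatility and Hurst index, with a total variation adversary in both regimes.

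\item \emph{Role of the assumptions.} A least favorable pair need not exist for a class with two elements. Neither the random threshold nor causal closedness can be omitted from (i) (Section~\ref{sec:examples}).
\end{enumerate}

\subsection{Structure of the paper}
Section~\ref{sec:prelim} introduces integrated signatures. Sections~\ref{sec:minimax}, \ref{sec:adv} and \ref{sec:pure} prove (i), (ii) and (iii). The counterexamples are in Section~\ref{sec:examples}, and the remaining questions in Section~\ref{sec:conclusion}. Appendix~\ref{app} proves a lemma on randomized policies.

\section{Preliminaries}\label{sec:prelim}
We first recall the rough path facts that we need. We then embed rough paths in a space where $p$-variation balls are relatively compact.

\subsection{Signatures and $p$-rough paths}
Fix $p>1$. Let $G$ be the free nilpotent group of step $\lfloor p\rfloor$ over $\R^d$, with its Carnot--Carath\'eodory metric $d_{CC}$. For $G$-valued paths on a compact interval, put $x_{u,t}=x_u^{-1}\otimes x_t$ and
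\[
d_p(x,y)=\sup_{(t_i)}\Bigl(\sum_i d_{CC}(x_{t_i,t_{i+1}},y_{t_i,t_{i+1}})^p\Bigr)^{1/p},
\qquad \|x\|_p=d_p(x,\mathbf 1),
\]
where $(t_i)$ ranges over partitions. This distance is lower semicontinuous under uniform convergence. For every nondecreasing, possibly discontinuous map $r$,
\begin{equation}\label{eq:sample}
d_p(x\circ r,y\circ r)\le d_p(x,y).
\end{equation}

A continuous path with $x_0=\mathbf 1$ and $\|x\|_p<\infty$ is a \emph{weakly geometric} rough path. Let $\Omega$ be the set of these paths on $[0,T]$, viewed as a Borel subset of $C([0,T],G)$. The $d_p$-closure of the lifts of smooth paths is the Polish space $\Omega^p_T\subset\Omega$ of \emph{geometric} rough paths. We use two standard facts \cite[Chapters 8 and 9]{FV}.
\begin{enumerate}[label=(R\arabic*)]
\item Let $z$ be weakly geometric, and let $\lambda$ and $v$ be continuous paths of bounded variation in $\R$ and $\R^d$. Young integration defines the joint signature path $\Sig(\lambda,z)$ and the translated rough path $z+v$, with $\|z+v\|_p\le C(\|z\|_p+\|v\|_{\TV})$. Both constructions commute with continuous nondecreasing time changes. Their increments over an interval depend only on the increments of the inputs within it. On sets where $\|z\|_p$, $\|\lambda\|_{\TV}$ and $\|v\|_{\TV}$ are bounded, each coordinate of the output is bounded and is continuous for uniform convergence.
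\item If $x\in\Omega^p_T$ and continuous nondecreasing maps $\alpha_n:[0,T]\to[0,T]$ converge uniformly to the identity, then $d_p(x,x\circ\alpha_n)\to0$.
\end{enumerate}
For smooth $x$, (R2) follows by interpolation between $1$-variation and the uniform distance. The general case follows by density and \eqref{eq:sample}.

We write $\widehat x^{<\infty}_{0,t}=\Sig(\mathrm{id},x)_t$. Its coordinates are indexed by words $I$ in the letters $0,1,\dots,d$, where $0$ stands for time. A coefficient $l$ is a finite linear combination of words. The shuffle $l\shuffle m$ corresponds to the product of two functionals. Appending the time letter, written $l0$, corresponds to integration in time.

\subsection{Approximation by integrated signatures}
The \emph{integrated signature} of $x\in\Omega$ is
\[
(\iota x)_t=\int_0^t\widehat x^{<\infty}_{0,u}\,du.
\]
Let $E$ be the closure of $\iota(\Omega)$ in the product of copies of $C([0,T])$ indexed by words. This space is Polish. We denote its elements by $S$ and put $\cG_t=\sigma(S_u:u\le t)$. By (R1) and the Arzel\`a--Ascoli theorem, the closure $E_n$ of $\iota\{\|x\|_p\le n\}$ is compact. Set $E_\infty=\bigcup_nE_n$.

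The map $\iota$ is Borel and injective, and it is continuous on $\Omega^p_T$. By the Lusin--Souslin theorem \cite[Section 15.A]{Kechris}, its image and its inverse are Borel. We call a function of $(t,S)$ \emph{causal} if its value at time $t$ depends only on $S|_{[0,t]}$.

Let $\cA$ be the span of the empty word and the words ending in $0$. It is closed under shuffles. For $l=c\,\varnothing+\sum_Ic_I\,I0\in\cA$, put $l_t(S)=c+\sum_Ic_I\langle I,S_t\rangle$. This function is continuous and causal, and $l_t(\iota x)=\langle l,\widehat x^{<\infty}_{0,t}\rangle$. By density,
\[
(l\shuffle m)_t=l_t\,m_t\qquad\text{and}\qquad (l0)_t=\int_0^tl_u\,du\qquad\text{on }E.
\]
The next lemma adapts the usual Stone--Weierstrass argument \cite{KLP,BHRS} to $E$.

\begin{lemma}\label{lem:SW}
Let $\phi:[0,T]\times E\to\R$ be continuous and causal. For every $n$ and $\delta>0$ there is $l\in\cA$ with $|l_t(S)-\phi_t(S)|\le\delta$ on $[0,T]\times E_n$.
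\end{lemma}
\begin{proof}
The closure of a unital algebra of continuous real functions on a compact space contains every continuous function that agrees at all pairs of points not separated by the algebra. Suppose that $\cA$ does not separate $(t,S)$ from $(t',S')$. The word $0$ gives $t=t'$. The words $I0^{k+2}$ give $\int_0^t(t-u)^k\langle I,S_u-S'_u\rangle\,du=0$ for all $I$ and $k\ge0$. Hence $S=S'$ on $[0,t]$, and $\phi_t(S)=\phi_t(S')$.
\end{proof}

\section{Minimax stopping with rough path signatures}\label{sec:minimax}
We begin with a general hidden variable, and return to change-points in Section~\ref{sec:detection}.

\subsection{Problem setup}
Let $\Theta$ be a Polish space. A \emph{loss} is a Borel function $Y:[0,T]\times\Theta\to\R$ such that each $Y_\cdot(\theta)$ is bounded and right continuous, and $\theta\mapsto Y_\cdot(\theta)$ is continuous into $L^1(dt+\delta_T)$. Put $Y^*=\sup_t|Y_t|$. A \emph{model} is a law of $(\X,\theta)$ on $\Omega\times\Theta$. We fix a nonempty class $\cP$ of models.

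\begin{assumption}\label{asm:tight}
As $P$ ranges over $\cP$, the laws of $(\|\X\|_p,\theta)$ are tight and $Y^*$ is uniformly integrable.
\end{assumption}

Let $\cS$ be the set of $[0,T]$-valued stopping times of the filtration generated by $\X$. A \emph{randomized stopping time} has the form $\tau(\X,U)$, where $\tau$ is Borel and $\tau(\cdot,u)\in\cS$ for all $u$. Writing $\cS^r$ for this set, define
\begin{align*}
J&=\inf_{\tau\in\cS}\sup_{P\in\cP}\E^P[Y_\tau],&
J_\sig&=\inf_l\sup_{P\in\cP}\E^P[Y_{\tau_l}],\\
J^r&=\inf_{\tau\in\cS^r}\sup_{P\in\cP}\E^P[Y_\tau],&
J^r_\sig&=\inf_l\sup_{P\in\cP}\E^P[Y_{\tau_{l/U}}].
\end{align*}
Then $J^r\le J\le J_\sig$ and $J^r\le J^r_\sig$.

\subsection{Limit models}
We identify a model with the law of $(\iota\X,\theta)$, and let $\bP$ be the weak closure of $\cP$ among laws on $E\times\Theta$. Under Assumption~\ref{asm:tight}, $\bP$ is compact and its members are carried by $E_\infty\times\Theta$. By right continuity, $Y^*$ is the $L^\infty(dt+\delta_T)$ norm of $Y$. It is therefore lower semicontinuous, and remains uniformly integrable over $\bP$.

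The \emph{Bayes risk} $V(Q)$ of a law $Q$ on $E\times\Theta$ is the infimum of $\E^Q[Y_{\sigma(S)}]$ over Borel maps $\sigma:E\to[0,T]$ for which each $\{\sigma<t\}$ agrees $Q$-almost surely with a set in $\cG_t$. For a probability measure $\pi$ on $\bP$, put $Q_\pi=\int Q\,\pi(dQ)$. Set
\[
V^*=\sup_\pi V(Q_\pi).
\]

\begin{definition}\label{def:closed}
The class $\cP$ is \emph{causally closed} if there are a Borel set $E'\subset E$ and causal Borel maps $\Pi_n:E'\to\Omega$ with the following property. Under every $Q\in\bP$, we have $S\in E'$ almost surely, and the total variation distance from $\Law(\Pi_nS,\theta)$ to $\cP$ tends to $0$.
\end{definition}

Thus an observer of a limit model can simulate a member of $\cP$ in real time, without knowing which limit model is in force. If $\bP=\cP$, we may take $\Pi_n=\iota^{-1}$. In particular, every weakly compact class of laws on $\Omega^p_T\times\Theta$ is causally closed. Such a class also satisfies the tightness part of Assumption~\ref{asm:tight}.

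\subsection{The minimax stopping policy}
An \emph{intensity} is a continuous causal function $q:[0,T]\times E\to[0,\infty)$. For $u\in\R$ we set
\[
F_t(S)=\int_0^tq_v(S)\,dv,\qquad
\sigma_q(S,u)=\inf\{t:F_t(S)\ge u\}\wedge T,\qquad
R(Q,q)=\E^Q[Y_{\sigma_q(S,U)}].
\]
For fixed $S$, the law $\mu_{q(S)}$ of $\sigma_q(S,U)$ has density $q_t\1_{\{F_t<1\}}$ on $[0,T)$ and mass $(1-F_T)^+$ at $T$. Let $\cC$ be the convex set of intensities that satisfy $F_T\le1$ and vanish on $[0,\ep]\times E$ for some $\ep>0$.

\begin{lemma}\label{lem:intensity}
Under Assumption~\ref{asm:tight}, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For continuous $q,q':[0,T]\to[0,\infty)$, the total mass of $|\mu_q-\mu_{q'}|$ is at most $2\int_0^T|q_t-q'_t|\,dt$.
\item For every intensity $q$, the function $R(\cdot,q)$ is continuous on $\bP$.
\item We have $\inf_{q\in\cC}\max_{Q\in\bP}R(Q,q)=V^*$, and the supremum defining $V^*$ is attained.
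\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:tight} hold, and write $l(m)=(m\shuffle m)0$. Then
\begin{equation}\label{eq:value}
\inf_{m\in\cA}\sup_{P\in\cP}\E^P[Y_{\tau_{l(m)/U}}]=V^*.
\end{equation}
If $\cP$ is causally closed, then
\[
J^r_\sig=J^r=V^*.
\]
\end{theorem}
\begin{proof}
Since $l(m)_t=\int_0^tm_u^2\,du$, we have $\tau_{l(m)/U}=\sigma_{m^2}(\iota\X,U)$. By Lemma~\ref{lem:intensity}(b), for every $\pi$,
\[
\sup_{P\in\cP}R(P,m^2)=\max_{Q\in\bP}R(Q,m^2)\ge R(Q_\pi,m^2)\ge V(Q_\pi).
\]
Conversely, fix $q\in\cC$ and $\delta>0$. Choose $n$ with $\sup_P\E^P[Y^*;S\notin E_n]\le\delta$. Lemma~\ref{lem:SW}, applied to $\sqrt q$, gives $m\in\cA$ with $|m^2-q|\le\delta$ on $[0,T]\times E_n$. By Lemma~\ref{lem:intensity}(a),
\[
|R(P,m^2)-R(P,q)|\le2T\delta\,\E^P[Y^*]+2\delta\qquad(P\in\cP).
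\]
Lemma~\ref{lem:intensity}(c) now yields \eqref{eq:value}. Hence $J^r\le J^r_\sig\le V^*$.

Suppose that $\cP$ is causally closed, and let $\tau\in\cS^r$ have worst-case risk $v$. Put $\sigma_n(S,u)=\tau(\Pi_nS,u)$ on $E'$, and $\sigma_n=T$ elsewhere. Fix $u$ and $t\le T$. By causality, the set $\{\sigma_n(\cdot,u)<t\}$ and its complement in $E'$ have disjoint images under restriction to $[0,t]$. These images are analytic, so a Borel set separates them \cite[Theorem 14.7]{Kechris}. Thus $\{\sigma_n(\cdot,u)<t\}$ is the intersection of $E'$ with a set in $\cG_t$. It follows that
\[
V(Q_\pi)\le\int\E^Q[Y_{\sigma_n(S,U)}]\,\pi(dQ).
\]
For each $Q\in\bP$, Definition~\ref{def:closed} and uniform integrability give $\limsup_n\E^Q[Y_{\sigma_n(S,U)}]\le v$. The integrands are uniformly bounded, so Fatou's lemma gives $V(Q_\pi)\le v$. Therefore $V^*\le J^r$.
\end{proof}

Theorem~\ref{thm:main} shows that, for a causally closed class, one coefficient of finite degree matches the worst-case risk of any given stopping time to any prescribed accuracy.

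\begin{remark}
The theorem contains \cite[Proposition 3.5]{WC}. Take $\Theta$ to be the Polish sample space of \cite{WC}, and set $Y=0$ on the null set where $Y^*=\infty$. The Borel map $\theta\mapsto Y_\cdot(\theta)\in L^1(dt+\delta_T)$ is continuous for a finer Polish topology with the same Borel sets \cite[Theorem 13.11]{Kechris}. A class with one element is closed. For such a class, averaging over $U$ gives $J=J^r$ and $J_\sig\le J^r_\sig$, so $J_\sig=J$.
\end{remark}

\subsection{Quickest detection over compact classes}\label{sec:detection}
For $x,y\in\Omega$ and $\theta\in[0,\infty]$, define the concatenation
\[
(x\oplus_\theta y)_t=x_{t\wedge\theta}\otimes y_{t\wedge\theta,t}.
\]
It satisfies $\|x\oplus_\theta y\|_p\le\|x\|_p+\|y\|_p$. Let $\cP_1$ and $\cP_2$ be sets of laws on $\Omega$, and let $\nu$ be a prior with finite mean. Following \cite{WC}, the \emph{detection class} consists of the laws of
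\[
(\X^{(1)}\oplus_\theta\X^{(2)},\theta)\quad\text{under }P_1\otimes P_2\otimes\nu,\qquad P_1\in\cP_1,\ P_2\in\cP_2.
\]
We give $\Theta=[0,\infty)$ the topology of the disjoint union of $[0,T]$ and $(T,\infty)$, so that $Y^1$ and $Y^2$ are losses.

By Chen's identity and (R1), $\iota(x\oplus_\theta y)$ is continuous in $(x,y,\theta)\in\Omega^p_T\times\Omega^p_T\times[0,\infty]$. Hence $\bP=\cP$ whenever $\cP_1$ and $\cP_2$ are weakly compact sets of laws on $\Omega^p_T$, and Theorem~\ref{thm:main} applies. One can also do without the prior.

\begin{corollary}\label{cor:nonbayes}
Let $\cP_1,\cP_2$ be weakly compact sets of laws on $\Omega^p_T$, and let $\alpha\in(0,1)$. Consider the problem of minimizing
\[
D(\tau)=\sup_{\theta\in[0,T]}\sup_{P_1,P_2}\E\bigl[(\tau(\X^{(1)}\oplus_\theta\X^{(2)},U)-\theta)^+\bigr]
\quad\text{subject to}\quad
\sup_{P_1}P_1\bigl(\tau(\X^{(1)},U)<T\bigr)\le\alpha.
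\]
Its infimum over the rules $\tau_{l/U}$ equals its infimum over $\cS^r$.
\end{corollary}
\begin{proof}
Let $\tau$ be feasible and $\ep\in(0,1)$. On $\Theta=[0,T]\sqcup\{\infty\}$, define
\[
Y_t(\theta)=(t-\theta)^+-D(\tau)-\ep T\quad(\theta\le T),\qquad
Y_t(\infty)=\1_{\{t<T\}}-(1-\ep)\alpha.
\]
The models with deterministic $\theta$ satisfy Assumption~\ref{asm:tight}. They form a continuous image of the compact set $\cP_1\times\cP_2\times\Theta$, and hence a closed class. The rule that stops at $T$ with probability $\ep$, and otherwise follows $\tau$, has worst-case risk at most $0$. By Theorem~\ref{thm:main}, some $\tau_{l/U}$ has worst-case risk at most $\ep\alpha$. This rule is feasible, and $D(\tau_{l/U})\le D(\tau)+\ep(T+\alpha)$.
\end{proof}

\section{Adversarial quickest detection}\label{sec:adv}
In this section and the next, $\cP$ is a detection class, $Y$ is $Y^1$ or $Y^2$, and $\nu$ has a density. Let $\cK$ be a nonempty weakly compact set of nominal laws on $\Omega^p_T$. For $s\in[1,\infty)$ and $\rho\ge0$, define
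\begin{align*}
\cB_W(\cK,\rho)&=\bigl\{P\text{ on }\Omega:\ \inf\{\E[d_p(x,y)^s]:\Law(x)\in\cK,\ \Law(y)=P\}\le\rho\bigr\},\\
\cB_\TV(\cK,\rho)&=\bigl\{\Law(x+w):\ \Law(x)\in\cK,\ \|w\|_\TV\le\rho\bigr\}.
\end{align*}
Here $w$ is a deterministic continuous path with $w_0=0$. These are the classes of \cite[Examples 5.3 and 5.5]{WC}, with a compact set of centers and with the Wasserstein ball taken over all weakly geometric paths. Both reduce to $\cK$ when $\rho=0$. For $\rho>0$, steep ramps show that neither is tight, even in the uniform topology.

\begin{theorem}\label{thm:adv}
Let $\rho_1,\rho_2\ge0$. Suppose that $\cP_i=\cB_W(\cK_i,\rho_i)$ for $i=1,2$, or that $\cP_i=\cB_\TV(\cK_i,\rho_i)$ for $i=1,2$. Then the detection class satisfies Assumption~\ref{asm:tight} and is causally closed. Consequently $J^r_\sig=J^r=V^*$.
\end{theorem}

Assumption~\ref{asm:tight} follows from (R1), the inequality $\|y\|_p\le\|x\|_p+d_p(x,y)$ and the finite mean of $\nu$. The rest of the section proves causal closedness.

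\subsection{Limits of the observed process}
Let $\lambda:[0,1]\to[0,T]$ be continuous, nondecreasing and onto, and let $z$ be weakly geometric on $[0,1]$. Put $\lambda^\dagger(t)=\max\lambda^{-1}(t)$ for $t<T$, and $\lambda^\dagger(T)=\min\lambda^{-1}(T)$. We say that $(\lambda,z)$ \emph{represents} $S$ if
\[
S_t=\int_0^t\dot S_u\,du,\qquad\text{where }\dot S=\Sig(\lambda,z)\circ\lambda^\dagger.
\]
The path $\dot S$ is c\`adl\`ag and continuous at $T$, so $S$ determines it. The same holds for its projection $\bar y=z\circ\lambda^\dagger$ to $G$. We give both paths the value $\mathbf 1$ at time $0-$. For $t<T$, the jump $\dot S_{t-}^{-1}\otimes\dot S_t$ is the signature of $z$ over the interval $\lambda^{-1}(t)$.

For represented $S^1$ and $S^2$, let $S^1\oplus_\theta S^2$ be the time integral of
\[
t\mapsto\dot S^1_{t\wedge\theta}\otimes(\dot S^2_{t\wedge\theta})^{-1}\otimes\dot S^2_t.
\]

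\begin{lemma}\label{lem:limits}
Let $(y^n)$ be a sequence in $\Omega$ with $\sup_n\|y^n\|_p<\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $\lambda_n:[0,1]\to[0,T]$ are increasing homeomorphisms and that $(\lambda_n,y^n\circ\lambda_n)\to(\lambda,z)$ uniformly. Then $\iota y^n$ converges to the element $S$ represented by $(\lambda,z)$, and $\widehat y^{\,n,<\infty}_{0,t}\to\dot S_t$ for all but countably many $t$.
\item Such $\lambda_n$ exist along a subsequence. In particular, every $S\in E_\infty$ has a representation.
\item If two such sequences satisfy $\iota y^{i,n}\to S^i$ for $i=1,2$, then $\iota(y^{1,n}\oplus_\theta y^{2,n})\to S^1\oplus_\theta S^2$ in $\nu$-probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (R1), $\Sig(\lambda_n,y^n\circ\lambda_n)\to\Sig(\lambda,z)$ uniformly in each coordinate. For all but countably many $t$, the set $\lambda^{-1}(t)$ is a point, and then $\lambda_n^{-1}(t)$ converges to that point. This proves the second claim, and bounded convergence gives the first.

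(b) Let $\lambda_n^{-1}$ be the function $t\mapsto t+\|y^n|_{[0,t]}\|_p^p$ divided by its value at $T$. By superadditivity of $\|\cdot\|_p^p$, the $\lambda_n$ are uniformly Lipschitz and the $y^n\circ\lambda_n$ are uniformly $1/p$-H\"older. Apply the Arzel\`a--Ascoli theorem.

(c) By (a) and (b), every subsequence has a further subsequence along which both signature paths converge outside a countable set. For $\theta$ outside this set, Chen's identity and bounded convergence give the claimed limit. Countable sets are $\nu$-null.
\end{proof}

Let $Q\in\bP$ be a limit of models built from pairs $(P_1^n,P_2^n)$. Along a subsequence, the laws of $(\iota\X^{(i)},\|\X^{(i)}\|_p)$ under $P_i^n$ converge. By Skorokhod's representation theorem and Lemma~\ref{lem:limits}(c), $Q$ is the law of $(S^1\oplus_\theta S^2,\theta)$ under $Q_1\otimes Q_2\otimes\nu$, where $Q_i$ is a weak limit on $E$ of members of $\cP_i$. It therefore suffices to find causal Borel maps $\Pi_n$, defined almost surely under all these laws, such that for all such $Q_1,Q_2$:
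\begin{enumerate}[label=(C\arabic*)]
\item the total variation distance from $\Law(\Pi_nS^i)$ to $\cP_i$ tends to $0$ for $i=1,2$;
\item $\Pi_n(S^1\oplus_\theta S^2)=\Pi_nS^1\oplus_\theta\Pi_nS^2$ with probability tending to $1$.
\end{enumerate}
Condition (C2) rules out ordinary smoothing, which mixes the two regimes near $\theta$.

\subsection{Wasserstein balls}
We replace each jump by a canonical path and let these paths wait in a queue. The queue will usually be empty at the change-point. Opening jumps into intervals of fictitious time is a standard device; see \cite{CF}.

We use the following result of Boedihardjo, Geng, Lyons and Yang \cite[Lemmas 3.2 and 4.6]{BGLY}. Let $g\ne\mathbf 1$ be the signature of a weakly geometric $p$-rough path. Then $g$ is the signature of a weakly geometric path $\gamma_g$ on $[0,1]$ whose signature path is injective. This \emph{reduced path} is unique up to reparametrization. It is obtained by loop erasure from any path $z$ with signature $g$, so that
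\begin{equation}\label{eq:reduced}
\gamma_g=z\circ r\quad\text{for some nondecreasing }r.
\end{equation}
We fix its parametrization by requiring $\|\gamma_g|_{[0,u]}\|_p^p=u\|\gamma_g\|_p^p$. The normalized reduced paths form a Borel set on which the signature is injective. Thus $g\mapsto\gamma_g$ is Borel, by the Lusin--Souslin theorem.

\begin{proof}[Proof of Theorem~\ref{thm:adv} for $\cB_W$]
\emph{Step 1: opening the jumps.} Fix $\eta>0$ and $S\in E_\infty$. Let $g_t=\dot S_{t-}^{-1}\otimes\dot S_t$. Put $\ell_t=\|\gamma_{g_t}\|_p^p$ if $g_t\ne\mathbf 1$, and $\ell_t=0$ otherwise. By \eqref{eq:sample} and \eqref{eq:reduced}, the measure $M=\sum_t\ell_t\delta_t$ has mass at most $\|z\|_p^p<\infty$ for any representation $(\lambda,z)$. Set
\[
A(t)=t+\eta M[0,t],\qquad A(t-)=t+\eta M[0,t).
\]
The intervals $[A(t-),A(t)]$ partition $[0,A(T)]$. For $u\in[A(t-),A(t)]$, define
\[
\lambda^\eta(u)=t,\qquad
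z^\eta_u=\bar y_{t-}\otimes\gamma_{g_t}\Bigl(\frac{u-A(t-)}{\eta\ell_t}\Bigr),
\]
with $z^\eta_u=\bar y_t$ if $\ell_t=0$. The map $\lambda^\eta$ is continuous. So is $z^\eta$, because $\bar y$ is c\`adl\`ag and the $\ell_t$ are summable. Applying \eqref{eq:reduced} on each $\lambda^{-1}(t)$ shows that, for every representation $(\lambda,z)$ of $S$,
\begin{equation}\label{eq:minimal}
(\lambda^\eta,z^\eta)=(\lambda,z)\circ r\quad\text{for some nondecreasing }r.
\end{equation}

\emph{Step 2: the queue.} Define
\[
\kappa(t)=\inf_{0\le u\le t}\{A(u-)+2(t-u)\},\qquad
\Pi_\eta S=z^\eta\circ\kappa,\qquad
\alpha_\eta=\lambda^\eta\circ\kappa.
\]
We have $t\le\kappa(t)\le A(t-)$. For $t'>t$, splitting the infimum at $t$ gives $\kappa(t)\le\kappa(t')\le\kappa(t)+2(t'-t)$. Thus $\Pi_\eta S$ is continuous, and it lies in $\Omega$ by \eqref{eq:minimal}. The map $\Pi_\eta$ is Borel. It is causal, because $\kappa|_{[0,t]}$ and $z^\eta|_{[0,A(t-)]}$ are determined by $\dot S|_{[0,t)}$. Moreover,
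\begin{equation}\label{eq:lag}
t-\eta M[0,T]\le\alpha_\eta(t)\le t.
\end{equation}
By \eqref{eq:sample} and \eqref{eq:minimal}, every $x\in\Omega$ and every representation $(\lambda,z)$ of $S$ satisfy
\begin{equation}\label{eq:cost}
d_p(x,\Pi_\eta S)\le d_p(x,x\circ\alpha_\eta)+d_p(x\circ\lambda,z).
\end{equation}
We verify (C1) and (C2) as $\eta\downarrow0$.

\emph{Step 3: condition \textup{(C1)}.} We drop the index $i$. If $\rho=0$, then $S=\iota x$ with $\Law(x)\in\cK$, and $\Pi_\eta S=x$.

Let $\rho>0$. The law of $S$ is a limit of laws of $\iota y^n$, where $\Law(x^n)\in\cK$ and $\E[d_p(x^n,y^n)^s]\le\rho+1/n$. By tightness and Skorokhod's theorem, we may assume that
\[
(x^n,\iota y^n,d_p(x^n,y^n))\to(x,S,\Delta)\quad\text{almost surely in }\Omega^p_T\times E\times\R.
\]
Then $\Law(x)\in\cK$ and $\E[\Delta^s]\le\rho$. For almost every outcome, $\|y^n\|_p$ is bounded, and Lemma~\ref{lem:limits} provides a subsequence along which $(\lambda_n,y^n\circ\lambda_n)$ converges to a representation $(\lambda,z)$ of $S$. Since $x^n\circ\lambda_n\to x\circ\lambda$ uniformly, lower semicontinuity gives $d_p(x\circ\lambda,z)\le\Delta$. By \eqref{eq:lag}, \eqref{eq:cost} and (R2),
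\[
\limsup_{\eta\downarrow0}d_p(x,\Pi_\eta S)\le\Delta\quad\text{almost surely}.
\]
Given $\ep\in(0,1)$, choose $\delta>0$ with $(1-\ep)\E[(\Delta+\delta)^s]\le\rho$. Let $y=\Pi_\eta S$ on the event $\{U>\ep,\ d_p(x,\Pi_\eta S)\le\Delta+\delta\}$, and let $y=x$ otherwise. Then $\Law(y)\in\cB_W(\cK,\rho)$, and $y\ne\Pi_\eta S$ with probability at most $\ep+o(1)$. This proves (C1).

\emph{Step 4: condition \textup{(C2)}.} Call $\theta\in(0,T)$ \emph{idle} for $S$ if $\eta M[u,\theta]\le\theta-u$ for all $u\in[0,\theta]$. At any point where $t\mapsto M[0,t]$ has a finite derivative, this holds for all small $\eta$. Hence, for each $S$, $\nu$-almost every $\theta<T$ is idle for all small $\eta$.

At an idle time, $\ell_\theta=0$ and $A(u-)+2(\theta-u)\ge A(\theta)$ for $u\le\theta$. Therefore
\[
\kappa(t)-A(\theta)=\inf_{\theta\le u\le t}\{u-\theta+\eta M[\theta,u)+2(t-u)\}\qquad(t\ge\theta).
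\]
In particular $\kappa(\theta)=A(\theta)$, and the increments of $\Pi_\eta S$ after $\theta$ are determined by those of $\dot S$ after $\theta$. If $\theta$ is idle for $S^1$ and $S^2$, it is idle for $S^1\oplus_\theta S^2$. The identity in (C2) then holds on $[0,\theta]$ by causality, and on $[\theta,T]$ by the preceding observation. It is trivial for $\theta\ge T$. Dominated convergence gives (C2).
\end{proof}

\subsection{Total variation budgets}
A time change would take us outside $\cB_\TV$, so here we delete the jumps.

\begin{proof}[Proof of Theorem~\ref{thm:adv} for $\cB_\TV$]
For $S\in E_\infty$ and a finite set $D\subset[0,T]$, let $\bar y^D$ be the path obtained from $\bar y$ by deleting its jumps at times in $D$ and keeping the increments between them. Let $D_k$ be the finite set of times at which $\bar y$ jumps by more than $1/k$. Let $E'$ be the Borel set of those $S\in E_\infty$ for which $\bar y^{D_k}$ converges uniformly to an element of $\Omega$. Call this limit $\Pi S$, and take $\Pi_n=\Pi$ for all $n$.

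The map $\Pi$ is Borel and causal. Deletion of jumps commutes with concatenation at a common continuity point. Hence, if $S^1,S^2\in E'$, then for $\nu$-almost every $\theta$ we have $S^1\oplus_\theta S^2\in E'$, and the identity in (C2) holds.

It remains to show that $S\in E'$ almost surely and $\Law(\Pi S)\in\cB_\TV(\cK,\rho)$ whenever $S$ is a limit in law of $\iota(x^n+w^n)$, with $\Law(x^n)\in\cK$ and $\|w^n\|_\TV\le\rho$. Let $\lambda_n^{-1}$ be the function $t\mapsto t+\|w^n|_{[0,t]}\|_\TV$ divided by its value at $T$. Along a subsequence, $(\lambda_n,w^n\circ\lambda_n)$ converges uniformly to a deterministic Lipschitz pair $(\lambda,v)$ with $\|v\|_\TV\le\rho$. We may also assume that $x^n\to x$ almost surely, with $\Law(x)\in\cK$. By (R1) and Lemma~\ref{lem:limits}(a), we may take $S$ to be represented by $(\lambda,x\circ\lambda+v)$.

For a countable set $D$, put $v^D=\int_0^\cdot\1_{\{\lambda\notin D\}}\,dv$. When $D$ is finite, (R1) gives
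\[
\bar y^D=(x\circ\lambda+v^D)\circ\lambda^\dagger.
\]
Let $D_\infty$ be the countable set of times $t$ for which $\lambda^{-1}(t)$ is not a point. Choose finite sets $D'_k\uparrow D_\infty$, where $D'_k$ consists of $D_k$ and of times at which $\bar y$ does not jump. Then $\bar y^{D_k}=\bar y^{D'_k}$, and $v^{D'_k}\to v^{D_\infty}$ in total variation. The limit is constant on each $\lambda^{-1}(t)$. It therefore equals $w\circ\lambda$ for a deterministic continuous $w$ with $\|w\|_\TV\le\rho$. By (R1), $\bar y^{D_k}\to x+w$ uniformly. Hence $S\in E'$ and $\Pi S=x+w$.
\end{proof}

\section{Detection with a deterministic threshold}\label{sec:pure}
We now replace $U$ by a statistic of the first moments of observation. Since $\theta>0$ almost surely, only the pre-change class has to supply the noise.

\begin{assumption}\label{asm:seed}
There are $\ep_n\downarrow0$ and continuous maps $\xi_n:E\to[0,1]$, with $\xi_n$ depending only on $S|_{[0,\ep_n]}$, such that the following holds. For every sequence $P_n\in\cP_1$, each weak limit point of the laws of $(S,\xi_n(S))$ under $P_n$ is a product measure with uniform second marginal.
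\end{assumption}

\begin{theorem}\label{thm:pure}
Suppose that $\|\cdot\|_p$ is tight under $\cP_1$ and under $\cP_2$, and that Assumption~\ref{asm:seed} holds. Then $J_\sig\le V^*$. If the detection class is also causally closed, as it is in Theorem~\ref{thm:adv}, then
\begin{equation}\label{eq:pure}
J_\sig=J=J^r=V^*.
\end{equation}
\end{theorem}
\begin{proof}
Fix $q\in\cC$, vanishing for $t\le2\ep$, where $0<2\ep<T$. Let $\chi:[0,T]\to[0,1]$ be continuous, with $\chi=0$ on $[0,\ep]$ and $\chi=1$ on $[2\ep,T]$. Once $\ep_n\le\ep$, the function
\[
\phi^n_t=F_t+\chi(t)(1-\xi_n)
\]
is continuous, causal and nonnegative. By Lemma~\ref{lem:SW}, choose $l^n\in\cA$ within $1/n$ of $\phi^n$ on $[0,T]\times E_n$. On that set, $|l^n_t|\ge1$ implies $F_t\ge\xi_n-1/n$. Conversely, $F_t\ge\xi_n+1/n$ implies $t>2\ep$, and hence $l^n_t\ge1$. Thus
\begin{equation}\label{eq:sandwich}
\sigma_q(S,\xi_n-1/n)\le\tau_{l^n}\le\sigma_q(S,\xi_n+1/n)\qquad\text{when }S=\iota\X\in E_n.
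\end{equation}

Choose $(P_1^n,P_2^n)$ under which the risk of $\tau_{l^n}$ is within $1/n$ of its worst-case risk. By tightness, Skorokhod's theorem and Assumption~\ref{asm:seed}, along a subsequence there are $y^{i,n}$ with laws $P_i^n$ and almost surely bounded $p$-variation such that
\[
(\iota y^{1,n},\xi_n(\iota y^{1,n}))\to(S^1,U),\qquad \iota y^{2,n}\to S^2\qquad\text{almost surely}.
\]
We take the two sequences and $\theta\sim\nu$ independent, so $S^1,U,S^2,\theta$ are independent. By Lemma~\ref{lem:limits}(c), along a further subsequence,
\[
S^{(n)}:=\iota(y^{1,n}\oplus_\theta y^{2,n})\to S:=S^1\oplus_\theta S^2\qquad\text{almost surely}.
\]
The law $Q$ of $(S,\theta)$ lies in $\bP$.

For large $n$ we have $S^{(n)}\in E_n$ and $\ep_n<\theta$, so $\xi_n(S^{(n)})\to U$. Also $F(S^{(n)})\to F(S)$ uniformly. By \eqref{eq:sandwich}, for each $\delta>0$, the time $\tau_{l^n}$ computed on the $n$th path eventually lies between $\sigma_q(S,U-\delta)$ and $\sigma_q(S,U+\delta)$. The monotone function $\sigma_q(S,\cdot)$ is almost surely continuous at $U$. Hence $\tau_{l^n}\to\sigma_q(S,U)$ almost surely.

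Given $(S,\theta)$, this limit has no atom in $[0,T)$. Since $\nu(\{T\})=0$, it almost surely differs from $\theta$, which is the only possible discontinuity of $Y$. By dominated convergence, the risks tend to $R(Q,q)$. Therefore $J_\sig\le\max_{Q\in\bP}R(Q,q)$, and Lemma~\ref{lem:intensity}(c) gives $J_\sig\le V^*$. For a causally closed class, Theorem~\ref{thm:main} gives $V^*=J^r\le J\le J_\sig$.
\end{proof}

Under the hypotheses of \eqref{eq:pure}, no stopping time, randomized or not, improves on the family \eqref{eq:taul}. We verify Assumption~\ref{asm:seed} in two cases, with $\ep_n=T/n$.

\begin{example}[Diffuse pre-change laws]\label{ex:diffuse}
Call a law \emph{diffuse} if the law of $\X|_{[0,\ep]}$ has no atoms for any $\ep>0$. Suppose that $\cP_1$ consists of diffuse laws and is totally bounded in total variation. A mixture $\mu$ of a countable dense subset, with positive weights, is diffuse and dominates $\cP_1$. The densities $dP/d\mu$ are relatively compact in $L^1(\mu)$.

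For each $n$, some Borel function $\zeta$ of $S|_{[0,\ep_n]}$ is uniform under $\mu$. Let $f\in L^1(\mu)$ and $h\in C([0,1])$. Conditioning on $\zeta$ and applying the Riemann--Lebesgue lemma for periodic functions gives
\[
\E^\mu[f\,h(N\zeta\bmod1)]\to\E^\mu[f]\int_0^1h\qquad(N\to\infty).
\]
Fix dense sequences $(f_i)$ in $L^1(\mu)$ and $(h_j)$ in $C([0,1])$. Take $N$ large, and approximate $N\zeta\bmod1$ in $\mu$-probability by a continuous $[0,1]$-valued function $\xi_n$ of $S|_{[0,\ep_n]}$, so that
\[
\Bigl|\E^\mu[f_i\,h_j(\xi_n)]-\E^\mu[f_i]\int_0^1h_j\Bigr|\le\frac1n\qquad(i,j\le n).
\]
Then $h(\xi_n)\to\int_0^1h$ weak-$*$ in $L^\infty(\mu)$ for every $h$. This convergence is uniform on relatively compact subsets of $L^1(\mu)$. Applying it to $\{f\,dP/d\mu:P\in\cP_1\}$, for bounded continuous $f$, proves Assumption~\ref{asm:seed}.

In particular, \eqref{eq:pure} holds when the pre-change law is a known diffuse law on $\Omega^p_T$ and $\cP_2$ is weakly compact, a Wasserstein ball or a total variation budget.
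\end{example}

\begin{example}[Uncertain Gaussian noise]
Let $d=1$, and let $X$ be the first level of $\X$. Suppose that $X$ is Gaussian under each $P\in\cP_1$ and that $\|\X\|_p$ is tight. Put $\zeta_t=\langle1,S_t\rangle=\int_0^tX_u\,du$, and suppose that $\inf_P\operatorname{Var}^P(\zeta_\ep)>0$ for every $\ep>0$. Choose $N_n$ so that $N_n\zeta_{\ep_n}$ has standard deviation at least $n$ under every $P$. Set
\[
\xi_n=2\operatorname{dist}(N_n\zeta_{\ep_n},\mathbb Z).
\]
A finite linear combination $\Lambda$ of the $\zeta_t$ is Gaussian and tight over $\cP_1$, so its variance is bounded. For each integer $k\ne0$, it follows that
\[
\sup_{P\in\cP_1}\bigl|\E^P\exp(i\Lambda+2\pi ikN_n\zeta_{\ep_n})\bigr|\to0.
\]
Under any limit law, the limit of $\xi_n$ is thus uniform and independent of $\zeta$. It is also independent of $S$. Indeed, $\zeta$ determines $S\in E_\infty$ through the recursion
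\[
\langle1^k,\dot S_t\rangle=\frac{\dot\zeta_t^{\,k}}{k!},\qquad
\langle I01^k,\dot S_t\rangle=\int_0^t\langle I,\dot S_u\rangle\frac{(\dot\zeta_t-\dot\zeta_u)^k}{k!}\,du.
\]
These identities hold for signatures of paths, and they pass to limits for almost every $t$ by Lemma~\ref{lem:limits}. This proves Assumption~\ref{asm:seed}.

For instance, let $\cK_i$ consist of the laws of $rt+\sigma B^H_t$, where $B^H$ is a fractional Brownian motion and $(r,\sigma,H)$ ranges over a compact subset of $\R\times(0,\infty)\times(1/p,1)$. Kolmogorov's criterion and continuity of the mean and covariance in the parameters make $\cK_i$ weakly compact. Also $\operatorname{Var}(\zeta_\ep)=\sigma^2\ep^{2H+2}/(2H+2)$, and a deterministic translation changes only the mean. Hence \eqref{eq:pure} holds for $\cP_i=\cB_\TV(\cK_i,\rho_i)$ with any $\rho_1,\rho_2\ge0$. These classes may contain uncountably many mutually singular laws.
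\end{example}

\section{Examples on the role of the assumptions}\label{sec:examples}
A model $P^*\in\cP$ is least favorable in the sense of \cite[Assumption 5.1]{WC} if its Bayes risk equals $J$. It is stated in \cite{WC} that weak compactness and upper semicontinuity of the Bayes risk ensure that one exists. Our first example shows that they do not. All three examples use the loss $Y^1$.

\begin{example}[No least favorable pair]
Let $B$ be a scalar Brownian motion and $p\in(2,3)$. Let $\cP_1$ contain only the law of $B$, and let $\cP_2$ consist of the laws of $B_t\pm rt$, with $r>0$. Let $\nu$ be exponential with rate $\beta$. Identity \eqref{eq:pure} holds by Example~\ref{ex:diffuse}. By symmetry, the two models have the same Bayes risk $v$. We show that $J>v$.

Under the Wiener measure $W$, set
\[
\Psi^\pm_t=\int_0^t\beta e^{-\beta u}e^{\pm r(X_t-X_u)-r^2(t-u)/2}\,du,\qquad
h^\pm_t=c\Psi^\pm_t-\beta e^{-\beta t}.
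\]
By Girsanov's theorem, the two risks of $\tau$ are $1+\E^W\int_0^\tau h^\pm_t\,dt$. Their average has a minimizer $\tau$ in the augmented filtration, since the loss is continuous and dominated \cite[Section 2]{PS}. Augmentation does not change the Bayes risks, by Theorem~\ref{thm:main} for a single model. If $J=v$, then $\tau$ is optimal for both signs. This has two consequences.

First, $h^-_\tau\ge0$ almost surely on $\{\tau<T\}$. Otherwise, waiting until $h^-$ reaches $0$, or until $T$, would lower the risk for the negative drift.

Second, $\tau\le\sigma:=\inf\{t:\Psi^+_t\ge A\}\wedge T$ almost surely for large $A$. To see this, let $f\ge0$ vanish on $[A,\infty)$ and satisfy $f'(\psi)=-cr^{-2}\log\frac{1+A}{1+\psi}$ on $[0,A]$. Choose $A$ so large that $f'<-1$ on $[0,2\beta/c]$. Since $d\Psi^+_t=\beta e^{-\beta t}dt+r\Psi^+_t\,dX_t$, the drift of $f(\Psi^+)$ is at most
\[
\beta e^{-\beta t}f'(\Psi^+_t)+\tfrac c2\Psi^+_t<h^+_t.
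\]
If $W(\tau>\sigma)>0$, It\^o's formula gives $\E^W\int_\sigma^{\tau\vee\sigma}h^+_t\,dt>\E^W[f(\Psi^+_\tau);\tau>\sigma]\ge0$. Then $\tau\wedge\sigma$ would be strictly better for the positive drift.

For any $K$, the event $\{\sup_t|X_t-Kt|\le1\}$ has positive probability. For large $K$, on this event $\Psi^+_{T/2}\ge A$, while $\Psi^-\le\beta e^{2r}/(rK)$ forces $h^-<0$ on $[0,T]$. The two consequences are incompatible there.
\end{example}

\begin{example}[The random threshold is needed]
Let $d=2$, $T=2$ and $c=1/2$, and let $\theta$ be uniform on $\{1,2\}$. The post-change path is constant. For a unit vector $e$, put $x^e_t=(t\wedge1)e$ and $y^e_t=te$, and put $z_t=(2t,0)$. Define
\[
A_e=\tfrac16(\delta_{x^e}+\delta_{x^{-e}})+\tfrac23\delta_z,\qquad
B_e=\tfrac12(\delta_{y^e}+\delta_{y^{-e}}).
\]
The set $\cP_1=\{\alpha A_e+(1-\alpha)B_e:|e|=1,\ 0\le\alpha\le1\}$ is weakly compact. We show that a least favorable pair exists, and yet
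\[
J^r_\sig=J=\tfrac18<\tfrac16\le J_\sig.
\]

For a stopping time $\tau$, let $t_\pm=\tau(x^{\pm e})$. The pre-change path $x^e$ is observed as $x^e$ for both values of $\theta$, and $y^e$ is observed as $x^e$ when $\theta=1$. The risks under $A_e$ and $B_e$ therefore satisfy
\[
R_A\ge\tfrac16\sum_\pm\Bigl(\tfrac12\1_{\{t_\pm<2\}}+\tfrac14(t_\pm-1)^+\Bigr),\qquad
R_B\ge\tfrac18\sum_\pm(t_\pm-1)^+.
\]
Hence $\frac34R_A+\frac14R_B\ge\frac18$ for every stopping time, and by averaging for every randomized one.

Let $H$ be a half-open unit semicircle. Stop at $1+\delta$ if the path is constant on $[1,1+\delta]$ and $X_1\notin H$, and at $2$ otherwise. Exactly one of $\pm e$ lies in $H$, so both risks are $\frac18+O(\delta)$, uniformly in $e$. Thus $J=J^r=\frac18$, and $\frac34A_e+\frac14B_e$ is least favorable. Theorem~\ref{thm:main} gives $J^r_\sig=\frac18$.

For any $l$, the set $C=\{e:\tau_l(x^e)\le3/2\}$ is closed. The circle is connected, so $C$ and $-C$ cannot partition it. Hence, for some $e$, the times $t_\pm$ are both at most $3/2$ or both greater than $3/2$. If both are less than $2$, then $R_A\ge\frac16$. Otherwise one equals $2$ and the other exceeds $3/2$, so $R_B\ge\frac3{16}>\frac16$.
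\end{example}

\begin{example}[Causal closedness is needed]
Let the pre-change path be $0$, let the post-change path be $rt$ with unknown $r\in(0,1]$, and let $\theta$ be uniform on $[0,T]$. Assumption~\ref{asm:tight} holds. Stopping shortly after the path leaves $0$ shows that $J=J^r=0$. Now fix $l$ and let $r\downarrow0$. The function $\langle l,\widehat\X^{<\infty}_{0,\cdot}\rangle$ converges uniformly to a deterministic polynomial. For all but countably many $u$, the time $\tau_{l/u}$ therefore tends to a constant independent of $\theta$. Hence $J^r_\sig\ge\min_t\E[Y^1_t]>0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Signature hitting times remain optimal when the law of the observation is uncertain. With a uniform threshold, they approach the minimax risk over compact classes, Wasserstein balls and total variation budgets. That risk is the Bayes risk of a least favorable mixture of limit models, which exists even when no least favorable pair does. Noise in the pre-change regime makes the random threshold unnecessary.

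Like \eqref{eq:single}, our results concern infima and give no rate in the truncation level. We have not determined whether $J_\sig=J$ when the pre-change class is a Wasserstein ball of positive radius. Nor do we know whether Theorem~\ref{thm:adv} persists when the Wasserstein adversary is confined to the smaller space $\Omega^p_T$.

\appendix
\section{Randomized stopping policies}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:intensity}]
(a) Put $\delta=\int_0^T|q-q'|$. If neither integrated intensity reaches $1$, the densities differ by $\delta$ in $L^1$, and the masses at $T$ differ by at most $\delta$. Otherwise, let $t^*$ be the first time at which one of them reaches $1$. The two probability measures then have common mass at least $\int_0^{t^*}q\wedge q'\ge1-\delta$. In both cases the total mass of $|\mu_q-\mu_{q'}|$ is at most $2\delta$.

(b) We have $R(Q,q)=\E^Q[\Phi]$, where $\Phi(S,\theta)=\int Y_t(\theta)\,\mu_{q(S)}(dt)$. If $(S^n,\theta_n)\to(S,\theta)$, then $q(S^n)\to q(S)$ uniformly on $[0,T]$. The measures $\mu_{q(S^n)}$ thus have densities bounded by some $C$ with respect to $dt+\delta_T$. By (a),
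\[
|\Phi(S^n,\theta_n)-\Phi(S,\theta)|
\le C\|Y(\theta_n)-Y(\theta)\|_{L^1(dt+\delta_T)}+2Y^*(\theta)\int_0^T|q(S^n)-q(S)|\to0.
\]
So $\Phi$ is continuous. Since $|\Phi|\le Y^*$, uniform integrability over $\bP$ proves the claim.

(c) We first show that every law $Q$ with $\E^Q[Y^*]<\infty$ satisfies
\begin{equation}\label{eq:bayes}
\inf_{q\in\cC}R(Q,q)=V(Q).
\end{equation}
Each $\sigma_q(\cdot,u)$ is admissible in the definition of $V(Q)$, which gives the inequality $\ge$.

For the converse, take an admissible $\sigma$ and put $t_k=kT/n$. For $1\le k<n$, the event $A_k=\{t_{k-1}\le\sigma<t_k\}$ agrees almost surely with a set in $\cG_{t_k}$. Its indicator is therefore an almost sure limit of continuous $[0,1]$-valued functions $f_k$ of $S|_{[0,t_k]}$. Let $\varphi_k$ be a continuous probability density supported in $[t_k,t_{k+1}]$. Then
\[
q_t=\sum_{k=1}^{n-1}\varphi_k(t)\,f_k\prod_{j<k}(1-f_j)
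\]
belongs to $\cC$. As $f_k\to\1_{A_k}$ for all $k$, the risk $R(Q,q)$ tends to
\[
\E^Q\Bigl[\sum_{k=1}^{n-1}\1_{A_k}\int_0^TY_t\,\varphi_k(t)\,dt+\1_{\{\sigma\ge t_{n-1}\}}Y_T\Bigr].
\]
The expression in brackets is an average of values of $Y$ on $[\sigma,(\sigma+2T/n)\wedge T]$. By right continuity and dominated convergence, its expectation tends to $\E^Q[Y_\sigma]$. This proves \eqref{eq:bayes}.

The probability measures $\pi$ on $\bP$ form a compact convex set. The function $(\pi,q)\mapsto R(Q_\pi,q)=\int R(Q,q)\,\pi(dQ)$ is affine in $\pi$, and it is continuous in $\pi$ by (b). It is affine in $q\in\cC$, because $F_T\le1$ gives $\mu_q=q_t\,dt+(1-F_T)\delta_T$. Under these conditions, Fan's minimax theorem \cite{Fan} allows the maximum and the infimum to be exchanged, with no topology on $\cC$. By \eqref{eq:bayes},
\[
\inf_{q\in\cC}\max_{Q\in\bP}R(Q,q)=\max_\pi\inf_{q\in\cC}R(Q_\pi,q)=\max_\pi V(Q_\pi).\qedhere
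\]
\end{proof}

\end{document}
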